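\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\O{\Omega}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\NC{\mathcal{N}}
\def\ox{\bar{x}}
\def\hx{\widehat{x}}
\def\co{\mathrm{co}\,}
\def\h{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf OPTIMAL PROJECTION METHODS FOR THE GENERALIZED\\ FERMAT-TORRICELLI PROBLEM IN BANACH SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Fermat-Torricelli problem of Mordukhovich and Nam asks for a point of a Banach space minimizing the sum of its distances, or minimal times, to $n$ given sets. We study how fast the convex problem can be solved by deterministic methods that access the sets only through projections. In infinite-dimensional $L^p$ spaces we find the optimal error after $N$ rounds of metric projections up to absolute constants. It is $\min\{1,p/N\}$ for $2\le p<\infty$ and $\min\{1,\sqrt q\,N^{-1/2-1/q}\}$ for $1<p<2$, where $q=p/(p-1)$. Thus the Hilbert space rate $1/N$ persists for all $p>2$, where it is attained by a new algorithm, and fails for all $p<2$. No equivalent norm improves these rates. For an arbitrary Banach space and arbitrary bounded convex dynamics containing a ball, we prove that the optimal error tends to zero if and only if the space is superreflexive.}

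\section{Introduction and Problem Formulation}

Fermat's problem of minimizing the sum of the distances to three points of the plane was settled by Torricelli with a geometric construction. For many points one has to use iterative methods, and the same is true when the points are replaced by sets. Mordukhovich and Nam \cite{mn} formulated the problem for closed sets in a Banach space and derived optimality conditions in that generality. They also gave a subgradient algorithm, each step of which projects the current point onto all the sets. This algorithm is confined to Euclidean spaces of finite dimension. The purpose of the present paper is to find out what can be computed from the same projections in Banach spaces, and how fast.

Let us formulate the problem. Let $X$ be a real Banach space with closed unit ball $\B$, and let the {\em dynamics} $F\subset X$ be a closed convex set with $\B\subset F\subset b\B$ for some $b\ge1$. Denote by $\rho_F(x):=\inf\{t\ge0\,|\;x\in tF\}$ its Minkowski gauge. The {\em minimal time function} of a set $\O$ is
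\[
T^F_\O(x):=\inf\big\{\rho_F(\omega-x)\big|\;\omega\in\O\big\},
\]
and the points attaining the infimum form the {\em generalized projection} $\Pi^F_\O(x)$. Given nonempty closed convex {\em targets} $\O_1,\ldots,\O_n$ with $n\ge2$, the {\em generalized Fermat-Torricelli problem} is
\begin{equation}\label{ft}
\mbox{minimize }\;T(x):=\sum_{i=1}^nT^F_{\O_i}(x),\quad x\in X.
\end{equation}
For $F=\B$ we get the distance function $\mathrm d(x;\O)$ and the metric projection $\Pi(x;\O)$.

The algorithm of \cite[Theorem~5.1]{mn} uses a target $\O$ only through pairs $(\omega,v)$ with
\begin{equation}\label{reply}
\omega\in\Pi^F_\O(x),\qquad v\in-\partial\rho_F(\omega-x)\cap\NC(\omega;\O),
\end{equation}
where $\NC$ is the normal cone and where $v=0$ if $x\in\O$. We call such a pair a {\em reply} of $\O$ at the {\em query} $x$. An {\em $N$-round projection method} is any deterministic rule of the following kind. In each of $N$ rounds it chooses one query for each target, on the basis of the replies from the earlier rounds, and receives the $n$ replies. Then it outputs a point $\hx\in X$. Computations that do not involve the targets are not counted.

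A family of targets is {\em admissible} if all the generalized projections onto its members are nonempty and if \eqref{ft} has a solution $\ox\in\B$ with $\Pi^F_{\O_i}(\ox)\cap\B\ne\emptyset$ for all $i$. The unit ball here only fixes the scale. The object of our study is the {\em optimal error per target}
\begin{equation}\label{EN}
E_N(X,F):=\inf\,\sup\;\frac{T(\hx)-\min T}{n},\qquad E_N(X):=E_N(X,\B),
\end{equation}
where the infimum is over $N$-round projection methods and the supremum is over admissible families and possible replies. We suppress $n$, since all our estimates are uniform in $n\ge2$. The output $\hx=0$ shows that $E_N(X,F)\le1$.

Throughout the paper $1<p<\infty$ and $1/p+1/q=1$. Put
\begin{equation}\label{rate}
e_N(p):=\left\{\begin{array}{ll}
\min\big\{1,\;p/N\big\}&\mbox{if }\;2\le p<\infty,\\[1ex]
\min\big\{1,\;\sqrt q\,N^{-1/2-1/q}\big\}&\mbox{if }\;1<p<2.
\end{array}\right.
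\end{equation}
Our main result, Theorem~\ref{main}, states that every infinite-dimensional space $L^p(\mu)$ satisfies
\[
\tfrac1{3000}\,e_N(p)\le E_N\big(L^p(\mu)\big)\le26\,e_N(p).
\]
The lower estimate holds for every equivalent norm as well. More generally, it bounds the rate in any Banach space in terms of its type. We also show that $E_N(X,F)\to0$ exactly when $X$ is superreflexive, whatever the dynamics.

Let us compare this with earlier work. The algorithms developed for \eqref{ft} and its relatives after \cite{mn}, such as those of \cite{bh,cl,nars}, use projections in Euclidean or Hilbert spaces. There the rate $1/N$ is given by smoothing \cite{nes} or splitting \cite{dy}, and it is optimal for proximal oracles \cite{ws}. Recent work in normed spaces, such as \cite{hc}, concerns optimality conditions. In $L^p$ two general techniques apply to \eqref{ft}. Mirror descent gives the rate $N^{-1/\max\{p,2\}}$, which is optimal for general convex Lipschitz functions \cite{ny}. Smoothing the distances and applying the method of \cite{nn} gives $N^{-1/2-1/\max\{p,q\}}$, and that method is in turn optimal, up to logarithmic factors, for general smooth functions \cite{gn}. So the exponent in our upper bound for $p<2$ is within reach of known techniques, and the new point in that range is that it cannot be improved. For $p>2$ we replace $N^{-1/2-1/p}$ by $1/N$. Observe that $p\le2$ is the favorable range for subgradient methods, whereas $p\ge2$ turns out to be the favorable range for projections.

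Two ideas behind our algorithm come from elsewhere. Weighting the primal geometry by the current dual variable is Sherman's device for $\ell_\infty$ regression \cite{sh}; see also \cite{jt}. The two-branch function that does it here is modeled on the Bellman function of Nazarov and Treil \cite{nt}. The additional difficulty in our setting is that the regularizer seen by the targets cannot be designed: it has to be the given norm. Proximal oracles for $p$-norms were studied in \cite{abjs} for a single function and a fixed proximal parameter. Our lower bounds use resisting oracles in the sense of \cite{ny}.

The paper is organized as follows. Section~2 collects the required tools. Section~3 treats arbitrary spaces and dynamics. In Section~4 we construct the algorithm and prove the upper estimates. Section~5 contains the matching lower estimates, their consequences, and an example with the cube as the dynamics.

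\section{Tools of Convex Analysis and Banach Space Geometry}

We write $\partial f$ for the subdifferential of a convex function $f$ and $f^*$ for its conjugate. The gauge $\rho_F$ is sublinear and satisfies $\|x\|/b\le\rho_F(x)\le\|x\|$, so it is $1$-Lipschitz.

\begin{Proposition}\label{basic} {\bf (properties of replies).} Let $\O$ be convex and let $\omega\in\O$. Then $\omega\in\Pi^F_\O(x)$ if and only if there is $v\in-\partial\rho_F(\omega-x)\cap\NC(\omega;\O)$. If $(\omega,v)$ is a reply of $\O$ at $x$, then $\|v\|\le1$, $v\in\partial T^F_\O(x)$, and $(\omega,v)$ is a reply at $x$ of every convex subset of $\O$ containing $\omega$.
\end{Proposition}
{\bf Proof.} The equivalence follows from the Moreau-Rockafellar sum rule, and it implies the last assertion. The bound $\|v\|\le1$ holds since $\rho_F$ is $1$-Lipschitz. For $x'\in X$ and $\omega'\in\O$ we have
\[
\rho_F(\omega'-x')\ge\rho_F(\omega-x)-\la v,\omega'-\omega\ra+\la v,x'-x\ra\ge T^F_\O(x)+\la v,x'-x\ra,
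\]
which gives $v\in\partial T^F_\O(x)$. \h

The next theorem combines results of James \cite{ja} and Pisier \cite{pi}; see also \cite{pib}.

\begin{Theorem}\label{sr} {\bf (superreflexivity).}

{\bf (i)} If $X$ is not superreflexive, then for every $J$ there are $z_1,\ldots,z_J\in X$ and $z_1^*,\ldots,z_J^*\in X^*$ of norm at most one such that $\la z_l^*,z_j\ra=1/2$ for $j\ge l$ and $\la z_l^*,z_j\ra=0$ for $j<l$.

{\bf (ii)} If $X$ is superreflexive, then it is reflexive, and there are $s\in(1,2]$, $C>0$, and an equivalent norm on $X^*$ whose $s$th power $\Theta$ is differentiable and satisfies
\[
\Theta(u+v)\le\Theta(u)+\la v,\nabla\Theta(u)\ra+C\|v\|^s\;\mbox{ for all }\;u,v\in X^*.
\]
\end{Theorem}

Recall that $\ell_q$ is {\em finitely representable} in a space $Y$ if for all $m$ and $\delta>0$ there is a linear map $U\colon\ell_q^m\to Y$ with $(1-\delta)\|z\|\le\|Uz\|\le\|z\|$. Let $p(X)$ be the supremum of the Rademacher types of $X$. The following statements are, respectively, Dvoretzky's theorem, a case of Krivine's theorem, and the Maurey-Pisier theorem combined with the duality of type and cotype in $K$-convex spaces; see \cite{ms}.

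\begin{Theorem}\label{fr} {\bf (finite representability).} Let $X$ be infinite-dimensional. Then $\ell_q$ is finitely representable in $X^*$ in each of the following cases:

{\bf (i)} $q=2$.

{\bf (ii)} $X^*$ contains an isomorphic copy of $\ell_q$.

{\bf (iii)} $X$ is superreflexive, in which case $p(X)>1$, and $q$ is conjugate to $p(X)$.
\end{Theorem}

Finally, for $q\ge2$ the norms of $L^q(\mu)$ and of the Schatten class $S_q$ satisfy the following uniform smoothness and Clarkson inequalities; see \cite{bcl}:
\begin{gather}
\tfrac12\|u+v\|^2\le\tfrac12\|u\|^2+\big\la v,\nabla\big(\tfrac12\|\cdot\|^2\big)(u)\big\ra+\tfrac{q-1}2\|v\|^2,\label{smooth}\\
\|u+v/2\|^q+\|v/2\|^q\le\tfrac12\big(\|u\|^q+\|u+v\|^q\big).\label{clarkson}
\end{gather}

\section{Generalized Fermat-Torricelli Problem: Uniform Convergence for Arbitrary Dynamics}

In this section we identify the spaces in which projection methods can converge uniformly over admissible targets.

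All our lower bounds follow the same pattern. We take $\lfloor n/2\rfloor$ targets equal to a set $A$ and the others equal to a set $A'$, where $A\cap A'\cap\B\ne\emptyset$. Then $\min T=0$ and
\begin{equation}\label{two}
T(\hx)/n\ge\tfrac13\big(T^F_A(\hx)+T^F_{A'}(\hx)\big).
\end{equation}
We first produce the replies while the method runs, and only afterwards define sets for which all these replies are valid.

\begin{Theorem}\label{dich} {\bf (characterization of uniform convergence).} If $X$ is superreflexive, then $E_N(X,F)\le CN^{-\gamma}$ with constants $C,\gamma>0$ depending only on $X$. Otherwise $E_N(X,F)\ge1/(12b)$ for all $N$.
\end{Theorem}
{\bf Proof.} The first assertion is the usual mirror descent argument \cite{ny}. Take $\Theta$ and $s$ from Theorem~\ref{sr}(ii), and put $\alpha:=N^{-1/s}$ and $u_1:=0$. In round $k$ query all the targets at $x_k:=\nabla\Theta(u_k)$, denote by $v_k\in\partial(T/n)(x_k)$ the average of the functionals received, and put $u_{k+1}:=u_k-\alpha v_k$. Summing the inequalities of Theorem~\ref{sr}(ii) gives
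\[
\alpha\sum_{k=1}^N\la v_k,x_k-\ox\ra\le\la u_{N+1},\ox\ra-\Theta(u_{N+1})+CN\alpha^s\le\sup_{\B}\Theta^*+C.
\]
Hence the average of the points $x_k$ has error $O(N^{1/s-1})$.

Suppose now that $X$ is not superreflexive, and fix a method. We process its queries one at a time and append two more, at its output $\hx$, one to $A$ and one to $A'$. This makes $K:=nN+2$ queries. Put
\[
\eta:=\frac1{16b},\quad\eta_k:=\frac{K+1-k}K\,\eta,\quad\beta:=\frac\eta{8K^2},\quad m:=\lceil3/\beta\rceil,
\]
and take $z_j,z_j^*$ from Theorem~\ref{sr}(i) with $J:=2^{mK}$. We maintain an interval $I$ of indices, initially $\{1,\ldots,J\}$. With each reply $(\omega,v)$ we record a pair $(a,t)$ such that $a$ is a convex combination of the $z_j$, $0\le t\le\eta$, and $\omega\in a-tF$.

Let the $k$th query $x$ be addressed to $A$, and let $\mathcal A$ be the set of pairs recorded for $A$ so far. Define $\Phi(a,t):=\rho_F(a-x)-t$ and
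\[
\nu(I'):=\min\Big\{\Phi(a,t)\Big|\;(a,t)\in\co\big(\mathcal A\cup\{(z_j,\eta_k)|\;j\in I'\}\big)\Big\}.
\]
Put $I_0:=I$, and let $I_{l+1}$ be the lower half of $I_l$. The oscillation of $\Phi$ on $\B\times[0,\eta]$ is at most $3$, so there is $l<m$ with $\nu(I_{l+1})\le\nu(I_l)+\beta$. Write $I^-:=I_{l+1}$ and $I^+:=I_l\setminus I_{l+1}$, and let $(a,t)$ minimize $\Phi$ over
\[
Q:=\co\big(\mathcal A\cup\{(z_j,\eta_k)|\;j\in I^-\}\cup\{(z_j,\eta_{k+1})|\;j\in I^+\}\big).
\]
Let $\theta$ be the total weight of the last group in a representation of $(a,t)$. Then $(a,t+\theta\eta/K)$ is feasible in the definition of $\nu(I_l)$, and so
\[
\nu(I_l)+\theta\eta/K\le\Phi(a,t)\le\nu(I^-)\le\nu(I_l)+\beta.
\]
Therefore $\theta\le1/(8K)$.

The union $\Sigma_k$ of the sets $a'-t'F$ over $(a',t')\in Q$ is convex. By sublinearity, the minimum of $\rho_F(\cdot-x)$ over $a'-t'F$ equals $\max\{\Phi(a',t'),0\}$ and is attained on the segment $[x,a']$. Thus $\Sigma_k$ has a reply $(\omega,v)$ at $x$ with $\omega\in a-tF$. We return this reply, record $(a,t)$, and replace $I$ by $I^+$. Queries to $A'$ are processed in the same way, with a separate record and with lower and upper halves interchanged.

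Each query divides the size of $I$ by at most $2^m$, so an index $j_*\in I$ remains at the end. Let $A$ be the convex hull of $z_{j_*}$ and of all the points $\omega$ returned for $A$, and define $A'$ likewise. These polytopes form an admissible family. Suppose that the $k$th query was addressed to $A$. Every pair recorded for $A$, whether earlier or later, belongs to the set $Q$ of that step after a possible increase of its second component. The same is true of $(z_{j_*},0)$. Since $0\in F$, this gives $A\subset\Sigma_k$, and the reply is valid for $A$ by Proposition~\ref{basic}. The same argument applies to $A'$.

The indices of every set $I^-$ used for $A$ are smaller than $j_*$. By induction, each vector $a$ recorded for $A$ puts weight at most $K/(8K)=1/8$ on the indices $j\ge j_*$, and hence $\la z^*_{j_*},a\ra\le1/16$. Symmetrically, $\la z^*_{j_*},a'\ra\ge7/16$ for each $a'$ recorded for $A'$. The two points $\omega,\omega'$ returned at $\hx$ thus satisfy $\|\omega-\omega'\|\ge3/8-2\eta b=1/4$. Consequently
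\[
T^F_A(\hx)+T^F_{A'}(\hx)=\rho_F(\omega-\hx)+\rho_F(\omega'-\hx)\ge1/(4b),
\]
and \eqref{two} completes the proof. \h

\section{Generalized Fermat-Torricelli Problem in $L^p$ Spaces: A Projection Algorithm}

The algorithm of this section solves \eqref{ft} for any dynamics $F$ by using {\em metric} projections onto the targets. For $F=\B$ it is therefore a projection method in the sense of Section~1.

Let $X$ be reflexive, and let $H$ be a positive multiple of $\|\cdot\|^p$, assumed to be differentiable. For $y\in X$ and $u:=\nabla H(y)$ consider the mutually conjugate functions
\[
\ph_y(r):=H(y+r)-H(y)-\la u,r\ra,\qquad\ph_y^*(s)=H^*(u+s)-H^*(u)-\la s,y\ra.
\]

\begin{Definition}\label{pot} {\bf (potentials).} {\rm A function $\Psi\colon X^*\times X\to\R$ with $\Psi(0,0)=0$ is a {\em potential} for $H$ with {\em defect} $\delta\ge0$ if to each $(S,R)$ there are assigned points $x,y\in X$ and an even convex function $\chi\le\ph_y^*$ such that
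\begin{equation}\label{potential}
\Psi(S+s,R+r)\le\Psi(S,R)+\la s,x\ra+\la\nabla H(y),r\ra+\chi(s)+\ph_y(r)+\delta
\end{equation}
for all $s\in X^*$ and $r\in X$.}
\end{Definition}

Denote the optimal value of the Fermat-Torricelli problem for $n$ {\em points} by
\[
G(w):=\min_{x\in X}\sum_{i=1}^n\rho_F(w_i-x),\quad w=(w_1,\ldots,w_n)\in X^n.
\]
This function is convex and nonnegative, and $|G(w)-G(w')|\le\sum_i\|w_i-w_i'\|$.

The algorithm starts with $(S_i,R_i)=(0,0)$ for $i=1,\ldots,n$. In each round it takes the points $x_i,y_i$ assigned to $(S_i,R_i)$ and computes
\begin{equation}\label{alg}
\begin{array}{ll}
\omega_i\in\Pi(x_i+y_i;\O_i),&v_i:=\nabla H(x_i+y_i-\omega_i),\\[1ex]
w\in\displaystyle\mathop{\rm argmin}_{w'\in X^n}\Big\{G(w')+\sum_{i=1}^nH(w'_i-x_i+y_i)\Big\},\quad&a_i:=-\nabla H(w_i-x_i+y_i),\\[3ex]
S_i\leftarrow S_i-\frac12(a_i+v_i),&R_i\leftarrow R_i+\frac12(w_i-\omega_i).
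\end{array}
\end{equation}
After $N$ rounds it forms the averages $\widehat\omega_i\in\O_i$ of the projections $\omega_i$ and outputs a point $\hx$ attaining the minimum in $G(\widehat\omega)$. All the minimizers exist by reflexivity and coercivity. The second line of \eqref{alg} does not involve the targets; it is a regularized Fermat-Torricelli problem for the points $x_i-y_i$. In Hilbert spaces, with quadratic $H$ and $\Psi$, the scheme is a splitting method of the kind studied in \cite{es}.

\begin{Proposition}\label{scheme} {\bf (error estimate via potentials).} Let $\Psi$ be a potential with defect $\delta$. Then for all $\ox\in X$ and $\bar\omega_i\in\Pi^F_{\O_i}(\ox)$ the output of \eqref{alg} satisfies
\begin{equation}\label{est}
T(\hx)-T(\ox)\le2n\delta+\frac2N\sum_{i=1}^n\sup_{S,R}\big\{\la S,\bar\omega_i\ra+\|R\|-\Psi(S,R)\big\}.
\end{equation}
\end{Proposition}
{\bf Proof.} Fix a round and a target, and omit the index $i$. Put $u:=\nabla H(y)$ and
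\[
r_1:=w-x,\quad s_1:=-a-u,\qquad r_2:=x-\omega,\quad s_2:=v-u.
\]
Then $s_j=\nabla\ph_y(r_j)$, and so $\ph_y(r_j)+\ph_y^*(s_j)=\la s_j,r_j\ra$. The increments of $S$ and $R$ are $s=(s_1-s_2)/2$ and $r=(r_1+r_2)/2$. Since $\chi$ is even and convex with $\chi\le\ph^*_y$, we get
\[
\chi(s)+\ph_y(r)\le\tfrac12\big(\la s_1,r_1\ra+\la s_2,r_2\ra\big).
\]
By \eqref{potential} the increment of $\Psi$ is therefore at most
\[
\delta+\tfrac12\big(-\la a+v,x\ra+\la u,w-\omega\ra-\la a+u,w-x\ra+\la v-u,x-\omega\ra\big)
=\delta-\tfrac12\big(\la a,w\ra+\la v,\omega\ra\big).
\]

Now mark the rounds by the superscript $k$, and let $(S_i,R_i)$ be the final states. The optimality conditions in \eqref{alg} read $a^k\in\partial G(w^k)$ and $v_i^k\in\NC(\omega_i^k;\O_i)$. Since $\sum_k(a_i^k+v_i^k)=-2S_i$, they give
\begin{align*}
\sum_{k=1}^N\big(G(w^k)-G(\bar\omega)\big)&\le\sum_{k,i}\big(\la a_i^k,w_i^k-\bar\omega_i\ra+\la v_i^k,\omega_i^k-\bar\omega_i\ra\big)\\
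&\le2nN\delta+2\sum_{i=1}^n\big(\la S_i,\bar\omega_i\ra-\Psi(S_i,R_i)\big).
\end{align*}
The average $\widehat w$ of the $w^k$ satisfies $\widehat w_i-\widehat\omega_i=2R_i/N$. Hence
\[
T(\hx)\le G(\widehat\omega)\le\frac1N\sum_{k=1}^NG(w^k)+\frac2N\sum_{i=1}^n\|R_i\|.
\]
Together with $G(\bar\omega)\le T(\ox)$ this yields \eqref{est}. \h

The main step is to construct a potential with no defect for $p\ge2$. Define on $\R^2$
\begin{equation}\label{psi}
\psi(\sigma,\tau):=\left\{\begin{array}{ll}
\frac12\sigma^2|\tau|^{2-p}+\frac1q|\tau|^p&\mbox{if }\;|\sigma|<|\tau|^{p-1},\\[1ex]
\frac1q|\sigma|^q+\frac12|\tau|^p&\mbox{if }\;|\sigma|\ge|\tau|^{p-1}.
\end{array}\right.
\end{equation}
Put $h(t):=|6t|^p/6$ and $\lambda:=13p$. For a differentiable function $f$ on $\R$ write
\[
D_f(t;r):=f(t+r)-f(t)-f'(t)r.
\]

\begin{Lemma}\label{scalar} {\bf (scalar potential).} Let $p\ge2$. The function $\psi$ is convex and of class $C^1$, and $\psi(\sigma,\tau)\ge|\sigma|^q/q+|\tau|^p/p$. Given $(\sigma,\tau)$, put $x:=\psi_\sigma(\sigma,\tau)$ and $u:=\psi_\tau(\sigma,\tau)$, and define $z$ by $h'(z)=u$. Then $|x|\le|\sigma|^{q-1}$, $|z|\le|\tau|/6$, and
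\begin{equation}\label{scal}
\psi(\sigma+s,\tau+r)\le\psi(\sigma,\tau)+xs+ur+\chi_u(\lambda s)+D_h(z;r)\;\mbox{ for all }\;s,r\in\R,
\end{equation}
where $\chi_u(t):=D_{h^*}(|u|;|t|)$ is even and convex and satisfies $\chi_u(t)\le D_{h^*}(u;t)$.
\end{Lemma}
{\bf Proof.} Put $\nu:=|\tau|^{p-1}$ and $\theta:=\min\{1,|\sigma|/\nu\}$, with $\theta:=1$ if $\nu=0$. The two branches of \eqref{psi} agree on their common boundary together with their first derivatives, which are
\[
\psi_\sigma=\sigma\max\{|\sigma|,\nu\}^{q-2},\qquad\psi_\tau=\mathrm{sgn}(\tau)\,\nu\Big(p-1-\frac{p-2}2\,\theta^2\Big).
\]
Both derivatives tend to zero at the origin. Hence $\psi$ is $C^1$ and $p\nu/2\le|u|\le p\nu$. Since $|h'(z)|=p|6z|^{p-1}$, the bounds on $x$ and $z$ follow. On the first branch we have
\[
\psi_{\sigma\sigma}=|\tau|^{2-p},\quad|\psi_{\sigma\tau}|=(p-2)\theta,\quad
\psi_{\tau\tau}=(p-1)|\tau|^{p-2}\Big(p-1+\frac{p-2}2\,\theta^2\Big),
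\]
so the Hessian is positive definite. On the second branch it is diagonal and nonnegative. Thus the $C^1$ function $\psi$ is convex. Inside both branches
\begin{equation}\label{second}
\psi_{\sigma\sigma}\le\max\{|\sigma|,\nu\}^{q-2},\qquad\psi_{\tau\tau}\le\tfrac32p(p-1)|\tau|^{p-2}.
\end{equation}
The lower bound on $\psi$ follows from $1/p\le1/2$ and Young's inequality $\theta^q/q\le\theta^2/2+1/q-1/2$.

Next, the function
\[
(h^*)''(t)=\frac1{6p(p-1)}\Big(\frac{|t|}p\Big)^{q-2}
\]
is even and nonincreasing in $|t|$, which gives the stated properties of $\chi_u$. By convexity,
\[
\psi(\sigma+s,\tau+r)\le\tfrac12\psi(\sigma+2s,\tau)+\tfrac12\psi(\sigma,\tau+2r).
\]
So \eqref{scal} follows once we prove the two inequalities
\begin{align}
\tfrac12\big(\psi(\sigma,\tau+2r)-\psi(\sigma,\tau)\big)-ur&\le D_h(z;r),\label{dirR}\\
\tfrac12\big(\psi(\sigma+2s,\tau)-\psi(\sigma,\tau)\big)-xs&\le\chi_u(\lambda s).\label{dirS}
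\end{align}

To prove \eqref{dirR}, fix $\sigma$ and regard $z$ as a function of $\tau$. It is continuous and nondecreasing. By \eqref{second} and $|\psi_\tau|\ge p\nu/2$, outside a finite set we have
\[
z'(\tau)=\frac{|z|\,\psi_{\tau\tau}}{(p-1)|\psi_\tau|}\le\frac{3|z|}{|\tau|}\le\frac12.
\]
For either sign of $r$, the left-hand side of \eqref{dirR} is therefore
\[
\int_0^r\big(h'(z(\tau+2t))-h'(z(\tau))\big)\,dt\le\int_0^r\big(h'(z(\tau)+t)-h'(z(\tau))\big)\,dt=D_h(z;r).
\]

In \eqref{dirS} we may assume that $s\ge0$, since $\psi$ is even in $\sigma$. Both sides vanish at $s=0$, so it suffices to compare their derivatives. The bound for $\psi_{\sigma\sigma}$ in \eqref{second} is even and nonincreasing in $|\sigma|$. Its integral over an interval of length $2s$ is thus largest when the interval is centered at zero, and the derivative of the left-hand side satisfies
\[
\psi_\sigma(\sigma+2s,\tau)-\psi_\sigma(\sigma,\tau)\le2\int_0^s\max\{t,\nu\}^{q-2}\,dt.
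\]
On the other hand, $(|u|+\lambda t)/p\le14\max\{t,\nu\}$ and $-1<q-2\le0$. Hence the derivative of the right-hand side is
\[
\lambda^2\int_0^s(h^*)''(|u|+\lambda t)\,dt\ge\frac{169}{6\cdot14}\int_0^s\max\{t,\nu\}^{q-2}\,dt.
\]
Since $169/84>2$, this proves \eqref{dirS}. \h

\begin{Theorem}\label{upper1} {\bf (the Hilbert rate for $p\ge2$).} Let $X=L^p(\mu)$ with $2\le p<\infty$, and let $H(y):=\lambda\int h(y/\lambda)\,d\mu$. Assign to $(S,R)$ the functions
\[
x:=\psi_\sigma(S/\lambda,R/\lambda),\qquad y:=\lambda\,(h')^{-1}\big(\psi_\tau(S/\lambda,R/\lambda)\big).
\]
Then for all $N\ge1$, $\ox\in X$, and $\bar\omega_i\in\Pi^F_{\O_i}(\ox)$ the output of \eqref{alg} satisfies
\begin{equation}\label{up1}
T(\hx)-T(\ox)\le\frac{26}N\sum_{i=1}^n\big(\|\bar\omega_i\|^p+p-1\big).
\end{equation}
In particular, $E_N(L^p(\mu))\le26p/N$.
\end{Theorem}
{\bf Proof.} The function $H$ is a multiple of $\|\cdot\|^p$, and $x,y\in X$ by Lemma~\ref{scalar}. We have $u:=\nabla H(y)=\psi_\tau(S/\lambda,R/\lambda)$ and
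\[
\ph_y(r)=\lambda\int D_h(y/\lambda;r/\lambda)\,d\mu,\qquad\ph_y^*(s)=\lambda\int D_{h^*}(u;s)\,d\mu.
\]
Define $\Psi(S,R):=\lambda\int\psi(S/\lambda,R/\lambda)\,d\mu$ and $\chi(s):=\lambda\int\chi_u(s)\,d\mu$. Apply \eqref{scal} pointwise with the increments $s/\lambda$ and $r/\lambda$, multiply by $\lambda$, and integrate. This shows that $\Psi$ is a potential with defect zero. The lower bound on $\psi$ and Young's inequality give
\[
\la S,\bar\omega_i\ra+\|R\|-\Psi(S,R)\le\lambda\big(\|\bar\omega_i\|^p/p+1/q\big)=13\big(\|\bar\omega_i\|^p+p-1\big).
\]
Now \eqref{up1} follows from Proposition~\ref{scheme}. \h

Note that these iterations depend neither on $N$ nor on a bound for the solution. Since $\ox$ in \eqref{up1} is arbitrary, $T(\hx)\to\inf T$ even when \eqref{ft} has no solution.

For $p<2$ a simpler potential, with positive defect, turns out to be optimal.

\begin{Theorem}\label{upper2} {\bf (upper estimate for $p<2$).} Let $1<p<2$, and let the norm of $X^*$ satisfy \eqref{smooth} and \eqref{clarkson}, as it does for $X=L^p(\mu)$ and $X=S_p$. Then $E_N(X)\le15\sqrt q\,N^{-1/2-1/q}$.
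\end{Theorem}
{\bf Proof.} By \eqref{clarkson} the dual space is uniformly convex, so $X$ is reflexive and $\|\cdot\|^p$ is differentiable. Put
\[
K:=\sqrt{2q}\,N^{1/2-1/q},\qquad H(y):=\frac Kp\Big\|\frac yK\Big\|^p,\qquad\Psi(S,R):=\frac{\|S\|^2}{2K}+H(R).
\]
Assign to $(S,R)$ the gradient $x$ of $\|\cdot\|^2/(2K)$ at $S$ and the point $y:=R$. By \eqref{smooth}, inequality \eqref{potential} holds with $\delta:=4K/N$ and $\chi(s):=q\|s\|^2/(2K)-\delta$.

Let us check that $\chi\le\ph_y^*$. Write $t:=\|s\|/2$, so that $\chi(s)=2qt^2/K-\delta$. Since $H^*=K\|\cdot\|^q/q$, inequality \eqref{clarkson} and convexity give $\ph_y^*(s)\ge2Kt^q/q$. If $t\le2N^{-1/q}$, then $\chi(s)\le0$. Otherwise, using $2^{q-1}\ge q$, we get
\[
2Kt^q/q\ge KN^{2/q-1}t^2=2qt^2/K\ge\chi(s).
\]
Thus $\Psi$ is a potential with defect $\delta$. For $\|\bar\omega_i\|\le1$ each supremum in \eqref{est} is at most $K/2+K/q\le K$. The error per target is therefore at most $10K/N$, which proves the theorem. \h

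\section{Generalized Fermat-Torricelli Problem: Lower Bounds and Optimal Rates}

We now show that both rates of Section~4 are optimal. One target will be a fixed set $A'$, and the other a polyhedron whose constraints are built during the run from functionals $g_t$ and $f_t$. The constraints $\la g_t,x\ra\ge\ve$ keep the replies away from $A'$, but no point of $A'$ satisfies them. The constraints $\la f_t,x\ra\ge\ve$ hold, with room to spare, at a point of $A'$. A projection reveals only one convex combination of the constraints. We arrange that this combination always puts nearly as much weight on $f_t$ as on $g_t$, so that everything revealed is compatible with a common point of the two targets.

We first construct the functionals in a model space. Let $\{1,\ldots,L\}\times\{-1,1\}^M$ carry the uniform probability, with points denoted by $(\ell,r_1,\ldots,r_M)$. For $\R^2$-valued functions on this set put
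\[
\|z\|_q^q:=\E\big(|z^1|^q+|z^2|^q\big),\qquad\la z,\xi\ra:=\E\big(z^1\xi^1+z^2\xi^2\big).
\]

\begin{Lemma}\label{model} {\bf (model functionals).} For every $M\ge1$ there are $L\ge1$, a constant vector $g_0\in\R^2$ with first coordinate $1$, functions
\[
g_t=g_{t-1}+r_tV_t,\qquad f_t=g_{t-1}+r_tW_t,\qquad t=1,\ldots,M,
\]
with $V_t,W_t$ depending only on $\ell,r_1,\ldots,r_{t-1}$, and a function $\xi$ such that the following hold:

{\bf (i)} Every $g_t$ takes its values on the line $\R g_0$, and $\|g_M\|_q\le4$.

{\bf (ii)} The values of $\xi$ are orthogonal to $g_0$, $\|\xi\|_p\le1$, and $\la f_t,\xi\ra\ge e_M(p)/14$ for all $t$.

{\bf (iii)} Consider a convex combination of $f_1,g_1,\ldots,f_t,g_t$ in which the weight $\beta$ of $g_t$ exceeds the weight $\alpha$ of $f_t$. Replacing both weights by $(\alpha+\beta)/2$ strictly decreases its $q$-norm.
\end{Lemma}
{\bf Proof.} Consider first the case $1<p<2$. Put
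\[
\gamma:=(qM)^{-1/2},\quad\eta:=(\gamma^2/4)^{1/q},\qquad g_0:=(1,0),\quad V_t:=(\gamma,0),\quad W_t:=(0,\eta).
\]
Apply \eqref{smooth} $M$ times. The linear terms vanish by independence, and we get $\|g_M\|_q^2\le1+(q-1)\gamma^2M\le2$. This proves (i).

Let $\vartheta:=\min\{1,\sqrt{q/M}\}$ and $\xi:=\big(0,\,e^{-1}\prod_t(1+\vartheta r_t)\big)$. Jensen's inequality for the probability density $1+\vartheta r_t$ gives $\E(1+\vartheta r_t)^p\le(1+\vartheta^2)^{p-1}$, and so $\|\xi\|_p\le e^{-1}\exp(M\vartheta^2/q)\le1$. Since $(4q)^{1/q}\le\sqrt8$, and $M^{-1/q}\ge2/3$ for $M\le q$, we have
\[
\la f_t,\xi\ra=\frac{\eta\vartheta}e\ge\frac{M^{-1/q}\vartheta}8\ge\frac{e_M(p)}{12}.
\]
This proves (ii).

The combination in (iii) has the form $(Y_1+\beta\gamma r_t,\;Y_2+\alpha\eta r_t)$, where $Y_1-1$ and $Y_2$ are linear forms in $r_1,\ldots,r_{t-1}$ and $|Y_2|\le\eta(1-\alpha-\beta)$. By symmetry, $Y_1\ge1$ with probability at least $1/2$. For $a\ge0$ we have
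\[
\frac d{da}\,\frac{|y+a|^q+|y-a|^q}2=\frac{q(q-1)}2\int_{y-a}^{y+a}|s|^{q-2}\,ds.
\]
This is always nonnegative, is at least $q(q-1)a/2$ if $y\ge1$, and is at most $q(q-1)a\eta^{q-2}$ if $|y|+a\le\eta$. Let $\Phi(\alpha,\beta)$ be the $q$th power of the norm, with $Y_1,Y_2$ kept fixed. Along the segment on which $\alpha+\beta$ is constant we get
\[
\frac{\partial\Phi}{\partial\beta}\ge q(q-1)\frac{\gamma^2}4\,\beta,\qquad
\frac{\partial\Phi}{\partial\alpha}\le q(q-1)\eta^q\alpha=q(q-1)\frac{\gamma^2}4\,\alpha.
\]
Thus moving weight from $g_t$ to $f_t$ strictly decreases $\Phi$ as long as $\beta>\alpha$. This proves (iii).

Consider next the case $p\ge2$. Here we use a variant of the standard example showing that norms of martingale transforms grow linearly in $p$; cf.\ \cite{bu}. Let $k:=\lfloor p\rfloor$, and split $\{1,\ldots,M\}$ into $L:=\lceil M/k\rceil$ intervals $I_1,\ldots,I_L$ of size at most $k$. Put
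\[
Z_t:=\prod_{s\in I_\ell,\;s\le t}(1+r_s),\qquad\Gamma_t:=Z_{t-1}\mathbf 1_{\{t\in I_\ell\}},
\]
so that $Z_0=1$ and $Z_t=Z_{t-1}+r_t\Gamma_t$. Define
\[
g_0:=(1,1),\qquad V_t:=(\Gamma_t,\Gamma_t),\qquad W_t:=(-1)^{t+1}(\Gamma_t,-\Gamma_t).
\]
Then $g_t=(Z_t,Z_t)$ and $\|g_M\|_q\le2^{1/q}2^{k/p}\le4$, which proves (i).

Let $\tau$ be the first $s\in I_\ell$ with $r_s=-1$, or $\tau:=1+\max I_\ell$ if there is none. Put $\xi:=\frac12(-1)^\tau(1,-1)$. The function $L\Gamma_t$ is the density of the conditional probability given the event $\{t\in I_\ell,\;\tau\ge t\}$. Hence
\[
\la f_t,\xi\ra=\frac1L\,\E\big[(-1)^{t+1+\tau}r_t\;\big|\;t\in I_\ell,\;\tau\ge t\big].
\]
If $r_t=-1$, the integrand equals $1$. If $r_t=1$, its conditional mean is nonnegative, because then $\tau=t+1$ with probability at least $1/2$. So $\la f_t,\xi\ra\ge1/(2L)\ge e_M(p)/8$, which proves (ii).

The two coordinates of the combination in (iii) are, in some order, $Y_1+(\beta+\alpha)r_t\Gamma_t$ and $Y_2+(\beta-\alpha)r_t\Gamma_t$, where $Y_1,Y_2$ do not depend on $r_t$. Equalizing the weights keeps the first one and replaces the second by $Y_2$. Since $\Gamma_t\not\equiv0$ and $|\cdot|^q$ is strictly convex, the norm strictly decreases. \h

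\begin{Theorem}\label{lower} {\bf (lower estimate in Banach spaces).} If $\ell_q$ is finitely representable in $X^*$, then $E_N(X)\ge e_N(p)/3000$ for all $N\ge1$.
\end{Theorem}
{\bf Proof.} By Theorem~\ref{dich} we may assume that $X$ is reflexive. Fix an $N$-round method, and append a round in which all the targets are queried at $\hx$. Apply Lemma~\ref{model} with $M:=N+1$, and put $\ve:=e_M(p)/100$ and $\kappa:=1/(3M)$.\medskip

{\em Step 1: embedding the model.} By compactness there is $\delta_0>0$ such that the decrease in Lemma~\ref{model}(iii) is at least $\delta_0$ whenever $\beta\ge\alpha+\kappa$. Let $\Lambda$ bound the norms of all the $f_t$ and $g_t$. Fix $0<\delta\le\ve/10$ with $2\delta(1+\Lambda)<\delta_0$.

Let $J$ be a large integer, specified in Step~2. Let $\mathcal Z$ be the space of $\R^2$-valued functions on $\{1,\ldots,L\}\times\{-1,1\}^J$ with the norm $\|\cdot\|_q$, and denote the sign coordinates by $\sigma_1,\ldots,\sigma_J$. Since $\mathcal Z$ is isometric to a finite-dimensional $\ell_q$ space, there is a linear map $U\colon\mathcal Z\to X^*$ with $(1-\delta)\|z\|_q\le\|Uz\|\le\|z\|_q$. By the Hahn-Banach theorem and reflexivity, every $\zeta\in\mathcal Z^*$ has a {\em lifting} $x\in X$ satisfying $\la Uz,x\ra=\la z,\zeta\ra$ on $\mathcal Z$ and $\|x\|\le2\|\zeta\|_p$. Define
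\[
A':=\big\{x\in\B\big|\;\la Uz,x\ra=0\;\mbox{ for all }\;z\in\mathcal Z\;\mbox{ with values in }\;\R g_0\big\}.
\]
This set is fixed in advance, and queries to it receive any valid replies.\medskip

{\em Step 2: choosing the functionals.} In round $t$ we choose an unused index $j_t$ and identify $r_t$ with $\sigma_{j_t}$. At the start of the round $V_t$ and $W_t$ are thus known elements of $\mathcal Z$. Let $X_t$ be the span of the queries to $A$ in round $t$ and of all the points returned for $A$ in the earlier rounds. Its dimension is at most $nM$. For $z\in\{V_t,W_t\}$ and $x\in\B$, Khinchine's inequality and duality give
\[
\sum_{j=1}^J\la U(\sigma_jz),x\ra^2\le C_0,
\]
where $C_0$ depends only on $q$ and on the model, and not on $J$ or $U$. Apply this to the vectors of an Auerbach basis of $X_t$. It follows that the restrictions of $U(\sigma_jV_t)$ and $U(\sigma_jW_t)$ to $X_t$ have norm at most $\delta/M$ for all but at most $2C_0(nM)^3(M/\delta)^2$ indices $j$. We take $J$ larger than this number plus $M$, so that a suitable unused index $j_t$ exists.

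By the Hahn-Banach theorem, $U(r_tV_t)$ and $U(r_tW_t)$ are within $\delta/M$ of functionals $v_t^*$ and $w_t^*$ that vanish on $X_t$. Starting from $g_0^*:=Ug_0$, put
\[
g_t^*:=g_{t-1}^*+v_t^*,\qquad f_t^*:=g_{t-1}^*+w_t^*.
\]
Then we have
\begin{equation}\label{close}
\|g_t^*-Ug_t\|\le\delta,\quad\|f_t^*-Uf_t\|\le\delta,\quad\mbox{and}\quad f_t^*=g_t^*=g_{t-1}^*\;\mbox{ on }\;X_t.
\end{equation}

{\em Step 3: the replies.} We maintain a finite set of functionals called {\em cuts}, initially empty. Each cut made in round $t$ comes with a representation as a convex combination of $f_1^*,g_1^*,\ldots,f_t^*,g_t^*$. Let $\mathcal C_t$ consist of $f_t^*$, $g_t^*$, and the cuts made before round $t$, and put
\[
P_t:=\big\{x\in X\big|\;\la c,x\ra\ge\ve\;\mbox{ for all }\;c\in\mathcal C_t\big\}.
\]
This polyhedron is nonempty: at a lifting of the constant function $(1,0)$ all these functionals are at least $1-2\delta$. We answer each query $x$ to $A$ in round $t$ by a reply $(\omega,v)$ of $P_t$.

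If $x\in P_t$, the reply is $(x,0)$ and no cut is made. Otherwise, by the description of normal cones to polyhedra, $v=-c/\|c\|$ for a convex combination $c$ of members of $\mathcal C_t$ active at $\omega$. Thus
\begin{equation}\label{cut}
\la c,\omega\ra=\ve,\qquad\la c,\omega-x\ra=\|c\|\,\|\omega-x\|,
\end{equation}
and we declare $c$ a cut.

Let $\alpha$ and $\beta$ be the weights of $f_t^*$ and $g_t^*$ in $c$. We claim that $\beta<\alpha+\kappa$. Let $c'$ be obtained from $c$ by equalizing these two weights. Then $\la c',x\ra=\la c,x\ra$ since $x\in X_t$, and $\la c',\omega\ra\ge\ve$ since $\omega\in P_t$. By \eqref{cut} this gives $\|c'\|\ge\|c\|$. On the other hand, by \eqref{close} the norms of $c$ and $c'$ differ from those of the corresponding model combinations by at most $\delta(1+\Lambda)$. If $\beta\ge\alpha+\kappa$, we would get $\|c'\|\le\|c\|-\delta_0+2\delta(1+\Lambda)<\|c\|$. This contradiction proves the claim.

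By induction on $t$, in a cut of round $t$ the total weight of the $g_s^*$ exceeds that of the $f_s^*$ by at most $t\kappa\le1/3$. Hence {\em in every cut the $f_s^*$ have total weight at least $1/3$}.\medskip

{\em Step 4: the target $A$.} After round $M$ define
\[
A:=\big\{x\in X\big|\;\la c,x\ra\ge\ve\;\mbox{ for all cuts }\;c\big\}.
\]
Let $\omega$ be a point returned for $A$ in round $t$. It lies in $P_t$, and for $s>t$ we have $\la f_s^*,\omega\ra=\la g_s^*,\omega\ra=\la g_t^*,\omega\ra\ge\ve$ by \eqref{close}. By induction on $s\ge t$, it lies in every $P_s$ and satisfies the cuts of round $s$. So $\omega\in A$. Moreover $v\in\NC(\omega;A)$, because either $v=0$ or $-v$ is a positive multiple of a cut active at $\omega$. By Proposition~\ref{basic} all our replies are valid for $A$.

Let $\ox\in\B$ be a lifting of $\xi/2$. Then $\ox\in A'$ by Lemma~\ref{model}(ii). Furthermore, $\la g_s^*,\ox\ra\ge-\delta$ and $\la f_s^*,\ox\ra\ge e_M(p)/28-\delta$. By Step~3 every cut satisfies
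\[
\la c,\ox\ra\ge e_M(p)/84-\delta\ge\ve.
\]
Thus $\ox\in A\cap A'\cap\B$, and the family of targets is admissible.

Finally, let $\omega$ be a point returned for $A$ at $\hx$ in round $M$. For every $a'\in A'$ we have $\la g_M^*,\omega-a'\ra\ge\ve-\delta$, and therefore
\[
\mathrm d(\hx;A)+\mathrm d(\hx;A')\ge\inf_{a'\in A'}\|\omega-a'\|\ge\frac{\ve-\delta}{4+\delta}\ge\frac\ve5.
\]
Since $e_M(p)\ge e_N(p)/2$, estimate \eqref{two} completes the proof. \h

We can now state the main result of the paper.

\begin{Theorem}\label{main} {\bf (optimal rates in $L^p$ spaces).} Let $X=L^p(\mu)$ be infinite-dimensional, where $1<p<\infty$, and let $e_N(p)$ be given by \eqref{rate}. Then for all $n\ge2$ and $N\ge1$ we have
\[
\tfrac1{3000}\,e_N(p)\le E_N(X)\le26\,e_N(p).
\]
The lower estimate remains valid for every equivalent norm on $X$. For $1<p<2$ both estimates also hold in the Schatten class $S_p$.
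\end{Theorem}
{\bf Proof.} The upper estimates follow from Theorems~\ref{upper1} and \ref{upper2} together with $E_N\le1$. In all the cases listed, $X^*$ contains an isomorphic copy of $\ell_q$. The lower estimates thus follow from Theorem~\ref{fr}(ii) and Theorem~\ref{lower}. \h

In terms of accuracy, an error $\ve$ per target takes a number of rounds of order $p/\ve$ for $p\ge2$, and of order $\ve^{-2p/(3p-2)}$ for fixed $p<2$. The next corollary shows that the obstruction found for $p<2$ is present in every space of type less than $2$.

\begin{Corollary}\label{type} {\bf (rates and type).} Every infinite-dimensional Banach space $X$ satisfies $E_N(X)\ge1/(3000N)$. If $E_N(X)=O(N^{-\gamma})$ for some $\gamma>0$, then $X$ is superreflexive and
\[
\gamma\le\frac32-\frac1{p(X)}.
\]
In particular, the Hilbert rate $1/N$ is possible only if $p(X)=2$.
\end{Corollary}
{\bf Proof.} Combine Theorems~\ref{dich} and \ref{lower} with Theorem~\ref{fr}(i) and (iii), noting that $1/2+1/q=3/2-1/p$. \h

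Since $p(L^p)=\min\{p,2\}$, Theorem~\ref{main} shows that all infinite-dimensional $L^p$ spaces attain this bound on $\gamma$. We do not know whether the Schatten classes with $p>2$ attain it. We also note that our lower bounds concern deterministic methods, and that the target $A$ in Theorem~\ref{lower} is unbounded, as the formulation in \cite{mn} allows.

The last example of \cite{mn} takes a square as the dynamics. Its $d$-dimensional version shows how much can be gained by choosing the norm in which one projects.

\begin{Example}\label{cube} {\bf (the cube as the dynamics).} {\rm Let $F=[-1,1]^d$, and suppose that a solution of \eqref{ft} and one of its generalized projections onto each target lie in $F$. Equip $\R^d$ with the $\ell_p$ norm for $p:=\max\{2,\ln d\}$, so that $\B\subset F\subset e\B$. After the targets are scaled by $1/e$, Theorem~\ref{upper1} shows that $N$ rounds of $\ell_p$ projections give
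\[
\frac{T(\hx)-\min T}n\le\frac{71\max\{2,\ln d\}}N.
\]

With the projections $\Pi^F$ generated by the cube itself, the dependence on $d$ is exponentially worse. Take $n=2$ and
\[
A:=\{x|\;x_j\le-1\mbox{ for }j\in I\},\qquad A':=\{x|\;x_j\ge1\mbox{ for }j\notin I\}.
\]
These sets share a vertex of $F$. We determine $I$ during the run, as in \cite{ny}. At a query $x$ to $A$, put into $I$ an undecided index with the largest $x_j$. Then $t:=T^F_A(x)$ does not depend on later decisions. If $t>0$, the point $x-t(1,\ldots,1)$ and the coordinate functional of a decided index $j\in I$ with $x_j+1=t$ form a valid reply. Queries to $A'$ are treated symmetrically. If $2N<d$, some index $j$ is still undecided at the end. Putting it into $I$ exactly when $\hx_j\ge0$ gives $T(\hx)\ge1$.

So a fixed accuracy below $1/2$ requires at least $d/2$ rounds of generalized projections in the worst case, while $O(\log d)$ rounds of algorithm \eqref{alg} suffice.}
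\end{Example}

\end{document}
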